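# FlipDyn over Long Horizons: A Sharp Square-Root Law for Takeover Games on Finite or Contracting Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the FlipDyn game with control, a defender and an adversary pay to seize or keep a dynamical system, and the saddle-point value $V_L$ is computed backward over $L$ steps. For time-invariant data, we determine how far $V_L$ can be from its linear trend $L\rho$. Our contributions are: (i) For a finite plant under fixed control policies, we prove $|V_L-L\rho|\le t_r\sqrt{2\kappa L}+C$. Here $\kappa$ is the largest product of the two takeover costs, $r$ is the smaller of the numbers of attractors of the two closed loops, and $t_r=1,\,1.618\ldots,\,2.095\ldots$ is an explicit sequence asymptotic to $\sqrt{2r}$. The bound also holds, with $r=1$, for contracting plants with Lipschitz costs and optimized bounded inputs. (ii) For every $r$, we construct a linear game with quadratic costs that attains the constant $t_r$. The coefficient of $\sqrt L$ is unbounded already in dimension four. (iii) For any finite plant $X$ with optimized inputs and bounded costs, the deviation is $O(\sqrt{|X|L}+|X|)$, whereas general concurrent games can need a doubly exponential horizon to settle. (iv) For finite plants with fixed policies and unequal takeover costs, $V_L=L\rho+\beta\sqrt L+O(\log L)$.

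## I. Introduction

A cyber-physical system may stay in service for years, while models of attacks on it are usually solved over a short horizon. Using such a model to predict the cost of sustained operation requires knowing how long its transient lasts. This paper answers that question for resource takeover games.

The FlipIt game [2] describes two players competing for a static resource. Banik and Bopardikar attached a dynamical system to the resource in FlipDyn [3]. They then added control inputs and a full description of the pure and mixed takeover equilibria in FlipDyn with control, or FlipDyn-Con [1]. Later variants treat graphs [4] and cooperating players [5]. The results of [1] concern a finite horizon, and steady-state behavior is discussed there through examples with $L=20$. To our knowledge, no convergence rate has been given for these games.

On a finite plant, FlipDyn is a stochastic game in the sense of Shapley [6]. Bewley and Kohlberg proved that $V_L/L$ converges for every finite stochastic game [7], and that $V_L$ is within $O(\log L)$ of a series in fractional powers of $L$ [8]. These powers depend on the game. Hansen, Ibsen-Jensen and Miltersen [9] gave reachability games with one nonterminal position and $m$ actions whose error is at least of order $L^{-1/(m-1)}$. They also gave games that need a horizon doubly exponential in the number of positions.

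Better bounds are known for deterministic turn-based games, where $|V_L-L\rho|$ is at most linear in the number of states [10], and for ergodic games [11]. FlipDyn is neither turn-based nor, in general, ergodic. A recent algorithm approximates $\rho$ in polynomial time for general concurrent games [12]. Our question is different: we ask how close the finite-horizon game itself is to its limit.

The main contributions are as follows:

1. **Upper bound governed by the attractors:** For finite plants with fixed policies, and for contracting plants with Lipschitz costs and bounded inputs, we bound the transient by $t_r\sqrt{2\kappa L}$ plus an explicit constant (Theorem 1).
2. **Polynomial horizon with optimized inputs:** A square-root bound holds on every finite plant, whatever the number of inputs (Theorem 2).
3. **Form of the transient:** For finite plants with fixed policies and unequal takeover costs, $\sqrt L$ is the only fractional power in the Bewley–Kohlberg series that grows with $L$ (Theorem 3).
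4. **Matching lower bounds for linear-quadratic (LQ) problems:** The constant $t_r$ cannot be lowered for any $r$, and $r$ cannot be replaced by a function of the dimension (Theorems 4 and 5). For $r=1$, the bound is attained by the stable scalar plant of [1] with saturated inputs.

Comparing finite-horizon and discounted values through a monotone operator is a standard method [13], [14]. Separating states at large gaps of a potential also appears in [15]. The new steps are a truncation estimate that comes from the tie rule of FlipDyn, and a barrier that produces the exact constant.

Section II formulates the problem. Section III states the bounds for general systems, and Section IV gives the LQ constructions. Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

The plant state $x$ and the inputs $u$ and $w$ range over compact metric spaces $X$, $\mathcal U$ and $\mathcal W$. The FlipDyn state $\alpha$ is $0$ when the defender holds the plant and $1$ when the adversary does. We write $s=(x,\alpha)$. The holder is the *incumbent* and the other player is the *challenger*.

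At step $k$, both players observe $s_k$. The defender chooses a takeover action $\pi_k^0\in\{0,1\}$ and an input $u_k$, and the adversary simultaneously chooses $\pi_k^1$ and $w_k$. The FlipDyn state flips exactly when the challenger acts and the incumbent is idle, so ties go to the incumbent. Then

$$x_{k+1}=\begin{cases}F^0(x_k,u_k),&\alpha_{k+1}=0,\\ F^1(x_k,w_k),&\alpha_{k+1}=1.\end{cases}\tag{1}$$

The defender minimizes, and the adversary maximizes, the expectation of

$$g_{\rm T}(s_{L+1})+\sum_{k=1}^L\Big[g(s_k)+\pi_k^0d(x_k)-\pi_k^1a(x_k)+(1-\alpha_k)m(u_k)-\alpha_kn(w_k)\Big].\tag{2}$$

This is the cost of [1] with time-invariant data. All maps and costs are continuous, and $a,d,m,n\ge0$. We fix $\Lambda>0$ that bounds the absolute value of every cost function, and put

$$\kappa:=\max_{x\in X}a(x)d(x)\le\Lambda^2 .$$

We consider two settings.

- **Fixed policies.** Stationary feedback laws are given, as in [1, Theorem 1]. We write $F^j(x)$ for the closed loops, absorb the control costs into $g$, and set $m=n=0$.
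- **Optimized inputs.** Each player may randomize over pairs consisting of a takeover action and an input. Inputs are bounded and need not be linear in the state, so this setting differs from the linear-gain recursion of [1, Theorem 2].

Let $V_L(s)$ be the value of the $L$-step game started at $s$.

**Definition 1.** The *long-run value* is $\rho(s):=\lim_{L\to\infty}V_L(s)/L$, when the limit exists. The *transient* is $V_L(s)-L\rho(s)$.

## III. FlipDyn-Con for General Systems

### A. Saddle-point value

Backward induction gives $V_0=g_{\rm T}$ and $V_{k+1}=TV_k$, where $Tf(s)$ is the value of the one-step game with continuation $f$. For a given $x$, abbreviate $f_u=f(F^0(x,u),0)$ and $f_w=f(F^1(x,w),1)$. The arguments of $f$ here are the *successors* of $s$. Define

$$b^0=\min_uf_u,\quad A^0=\min_u[f_u+m(u)],\quad b^1=\max_wf_w,\quad A^1=\max_w[f_w-n(w)].$$

The challenger's input is not charged and matters only after a flip, so the challenger uses the input attaining $b^0$ or $b^1$. If $p$ denotes the challenger's takeover probability, then

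$$Tf(x,0)=g(x,0)+\max_{p\in[0,1]}\Big[-pa+\min\big\{A^0+d,\ \min_u[(1-p)f_u+pb^1+m(u)]\big\}\Big],\tag{3}$$

$$Tf(x,1)=g(x,1)+\min_{p\in[0,1]}\Big[pd+\max\big\{A^1-a,\ \max_w[(1-p)f_w+pb^0-n(w)]\big\}\Big],\tag{4}$$

with $a=a(x)$ and $d=d(x)$. In particular,

$$A^0\le Tf(x,0)-g(x,0)\le A^0+d,\qquad A^1-a\le Tf(x,1)-g(x,1)\le A^1.\tag{5}$$

The operator $T$ is monotone and commutes with adding constants. It is therefore nonexpansive in the supremum norm.

Under fixed policies, put $\Delta=b^1-b^0$. Then (3) and (4) reduce to the recursion of [1, Theorem 1]:

$$Tf(x,0)=g(x,0)+b^0+\varphi(\Delta),\qquad Tf(x,1)=g(x,1)+b^1-\psi(\Delta),\tag{6}$$

$$\varphi(\Delta)=\begin{cases}0,&\Delta\le a,\\ \Delta-a,&a<\Delta\le d,\\ d-ad/\Delta,&\Delta>\max\{a,d\},\end{cases}\tag{7}$$

where $\psi$ is $\varphi$ with $a$ and $d$ interchanged. Both functions are nondecreasing and 1-Lipschitz.

For $\lambda>0$, the discounted value $v_\lambda$ is the unique solution of $(1+\lambda)v_\lambda=Tv_\lambda$. It satisfies $\|\lambda v_\lambda\|\le\|T0\|\le2\Lambda$.

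### B. Upper bounds on the transient

The following assumption asks that each player's dynamics have finitely many basins, on each of which the value varies by a bounded amount.

**Assumption 1.** For $j\in\{0,1\}$, the set $X$ is partitioned into $r_j$ sets, called *$j$-basins*, such that:

1. for every input, $F^j$ maps each $j$-basin into itself;
2. the oscillations of $v_\lambda(\cdot,j)$ on the $j$-basins, summed over both $j$ and all basins, are at most a constant $\Omega$ independent of $\lambda$.

**Proposition 1.** Assumption 1 holds in each of the following cases.

(a) $X$ is finite and the policies are fixed. Then $r_j$ is the number of attractors (cycles, including fixed points) of $F^j$, and $\Omega=4\Lambda(2|X|-r_0-r_1)$.

(b) For some $q<1$, each map $F^0(\cdot,u)$ and $F^1(\cdot,w)$ is a $q$-contraction, and $g,a,d$ are Lipschitz in $x$ with constants summing to $\ell$. Then $r_0=r_1=1$ and $\Omega=2\ell\operatorname{diam}(X)/(1-q)$.

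The proof is in Appendix A. Define $t_0=0$, and let $t_i$ be the positive root of

$$t_i(t_i-t_{i-1})=1.\tag{8}$$

Thus $t_1=1$ and $t_2=(1+\sqrt5)/2$. Since $t_i^2-t_{i-1}^2=2-t_i^{-2}$, we have $r\le t_r^2\le2r$ and $t_r^2/(2r)\to1$.

**Theorem 1.** Under Assumption 1, let $r=\min\{r_0,r_1\}$. The long-run value exists, and for all $s$ and $L\ge1$,

$$|V_L(s)-L\rho(s)|\le t_r\sqrt{2\kappa L}+C,\qquad C:=\Omega+10\Lambda(r_0+r_1)+\Lambda.\tag{9}$$

For a finite plant with fixed policies, $C\le21\Lambda|X|$.

The proof is in Appendix B. The leading term does not involve the state cost or the number of states. On a finite plant with fixed policies, a defender whose closed loop has a single attractor limits it to $\sqrt{2\kappa L}$, however complicated the adversary's closed loop is. When $\kappa=0$, the bound has the form known for turn-based games [10].

An optimized input may move the plant from one basin to another. The next result covers this case.

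**Theorem 2.** Let $X$ be finite and let the inputs be optimized. The long-run value exists, and for all $s$ and $L\ge1$,

$$|V_L(s)-L\rho(s)|\le2\Lambda\sqrt{|X|L}+21\Lambda|X|.\tag{10}$$

The proof is in Appendix C.

**Remark 1.** The tie rule is essential. Suppose a fair coin awards the plant when both players act. Take $X=\{0,\dots,h\}$, let $F^1$ add one, let $F^0$ reset to zero, and make $h$ absorbing. Let the only cost be $g=1$ at $h$, and start from $x=0$. By always acting, the adversary reaches $h$ almost surely, so $\rho=1$. By always acting, the defender ensures $V_L/L\le L2^{-h}$. The required horizon is then exponential in $|X|$.

### C. Form of the transient

For a general stochastic game, many fractional powers can appear below the leading term. Here they vanish.

**Theorem 3.** Let $X$ be finite, let the policies be fixed, and suppose $a(x)\ne d(x)$ for every $x$. For each $s$ there is a number $\beta(s)$ such that

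$$V_L(s)=L\rho(s)+\beta(s)\sqrt L+O(\log L).\tag{11}$$

The implied constant depends on the game.

The proof is in Appendix D. Theorem 1 gives $|\beta(s)|\le t_r\sqrt{2\kappa}$, and Remark 2 shows that the logarithm can occur.

**Computational Costs:** On a finite plant, one step of (6) takes $O(|X|)$ arithmetic operations. By Theorem 1, $V_L/L$ is within $\varepsilon$ of $\rho$ once

$$L\ge\max\{8t_r^2\kappa/\varepsilon^2,\ 42\Lambda|X|/\varepsilon\}.\tag{12}$$

Under the hypotheses of Theorem 3, the extrapolation $(V_{4L}-2V_L)/(2L)$ has error $O(L^{-1}\log L)$.

## IV. FlipDyn-Con for LQ Problems

We now take $F^0=Ex+Bu$ and $F^1=Ex+Hw$, with costs

$$g(x,\alpha)=x^{\mathsf T}G^\alpha x,\quad d(x)=d\,x^{\mathsf T}x,\quad a(x)=a\,x^{\mathsf T}x,\quad m(u)=u^{\mathsf T}Mu,\quad n(w)=w^{\mathsf T}Nw.$$

The matrices $G^\alpha,M,N$ are positive definite and $a,d>0$.

Suppose $E$ is Schur stable and the input sets are compact. Choose a norm in which $E$ is a contraction, and let $X$ be a ball large enough to be invariant. Proposition 1(b) applies, so the transient is at most $\sqrt{2\kappa L}+O(1)$ in every dimension. This needs no lower bound on $N$, unlike the recursions for unbounded inputs in [1, Remarks 2 and 5].

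### A. Scalar dynamical system

The bound just stated is attained by scalar plants.

**Theorem 4.** Let $0\le E<1$ and $B=H>0$. Let the inputs be optimized subject to $|u|,|w|\le(1-E)/H$, so that $X=[-1,1]$ is invariant. Suppose $g_{\rm T}=g$, $G^1>a$, and

$$N=(G^1-a)H^2/(1-E)^2.$$

Then at $s=(1,1)$ the long-run value is zero, and for all $L\ge1$,

$$\sqrt{2adL}-3\max\{2a,d\}\le V_L(s)\le\sqrt{2adL}+O(1).$$

The proof is in Appendix E.

*A Numerical Example:* The stable scalar example of [1] has $E=0.85$, $B=H=0.1$, $G^0=G^1=1$, $a=0.25$, $d=0.45$ and $M=0.65$. Saturate the inputs at $1.5$ and take $N=1/3$. Theorem 4 gives

$$V_L(1,1)\ge\sqrt{0.225L}-1.5 .$$

The average cost per step therefore exceeds $0.01$ at every horizon from $12$ to $1900$, although its limit is zero.

### B. $n$-dimensional system

In higher dimensions the scalar mechanism can be stacked. By (6), a value lying $\Delta$ above the value that follows a takeover gains an extra $ad/\Delta$ per step. If level $i$ grows like $c_i\sqrt{2adk}$ and rests on level $i-1$, balancing the rates suggests $c_i(c_i-c_{i-1})=1$, which is (8). The next theorem realizes this ladder.

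**Theorem 5.** Fix $a,d>0$ and $r\ge1$. There are LQ games with $E=B=H=M=N=I$, fixed linear gains, idempotent closed loops, and a finite invariant set $X$ of unit vectors, with the following properties.

(a) In dimension $2r$, with $|X|=2r$ and $\min\{r_0,r_1\}=r$, there is a state $s$ such that for all $L\ge1$,

$$-3r\max\{2a,d\}\le V_L(s)-L\rho(s)-t_r\sqrt{2adL}\le42r\,(3+\max\{a,d\}).$$

(b) In dimension four, with $G^0$ and $G^1$ independent of $r$, there are a state $s$ and a constant $C_r$ such that for all $L\ge1$,

$$V_L(s)-L\rho(s)\ge t_r\sqrt{2adL}-C_r.$$

The proof is in Appendix F. Part (a) shows that the leading term of (9) is exact for every $r$. With $a=d$ large and $r\to\infty$, it also shows that the leading term of (10) is optimal up to a factor $\sqrt2$. Part (b) shows that no bound on the coefficient of $\sqrt L$ can depend only on the dimension and the costs.

**Computational Costs:** Let $\varepsilon\le ad/(12\max\{2a,d\})$. In part (a), the error of $V_L/L$ is still at least $\varepsilon$ at $L=\lfloor t_r^2ad/(2\varepsilon^2)\rfloor$. Together with (12), this shows that the worst-case horizon is $\Theta(r\,ad/\varepsilon^2)$ as $\varepsilon\to0$.

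**Remark 2.** The lower-bound examples have critically balanced costs. However, changing $g$ by at most $\varepsilon$ on $X$ changes $V_L/L-\rho$ by at most $2\varepsilon$, so nearby games are slow over correspondingly long horizons. Away from the balance, a logarithm can appear. In the construction for part (a) with $r=1$, raise $g(\xi_1,1)$ by one. The recursion in Appendix F becomes $Q_{k+1}=Q_k+1+ad/Q_k$ for large $k$, so $Q_k=k+ad\log k+O(1)$.

## V. Conclusion and Future Directions

For time-invariant FlipDyn games with finitely many basins, the worst-case transient has leading term $t_r\sqrt{2\kappa L}$, and linear plants with quadratic costs attain it. On finite plants, optimizing the inputs preserves the square-root rate.

We have not determined the best constant in Theorem 2, or whether Theorem 3 holds when the two takeover costs coincide. The results also leave out unbounded inputs and trajectories that grow without bound. A further question is how much a defender loses by not knowing the horizon.

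## Appendix A: Proof of Proposition 1

(a) Take the $j$-basins to be the connected components of the graph of $F^j$. Each contains exactly one cycle. By (5) and $\|\lambda v_\lambda\|\le2\Lambda$,

$$|v_\lambda(x,j)-v_\lambda(F^j(x),j)|\le4\Lambda.$$

The oscillation on a component with $h$ states is thus at most $4\Lambda(h-1)$. Summing gives $\Omega$.

(b) Suppose $f$ is $\ell/(1-q)$-Lipschitz in $x$. For each pair of pure actions, the one-step payoff has Lipschitz constant at most $\ell+q\ell/(1-q)=\ell/(1-q)$. The same then holds for $Tf$. This closed set of functions is invariant under $T/(1+\lambda)$, so it contains $v_\lambda$. ∎

## Appendix B: Proof of Theorem 1

The first lemma says that continuation values far below the current value have little influence on it.

**Lemma 1.** Let $s=(x,\alpha)$, let $f$ be continuous, and let $c$ satisfy $D:=Tf(s)-c\ge3\Lambda$.

(i) If $\alpha=0$, replacing $f$ by $\max\{f,c\}$ leaves $Tf(s)$ unchanged.

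(ii) If $\alpha=1$, replacing only $f(\cdot,0)$ by $\max\{f(\cdot,0),c\}$ raises $Tf(s)$ by at most $\kappa/(D-\Lambda)$.

(iii) If $\alpha=1$, replacing $f$ by $\max\{f,c\}$ raises $Tf(s)$ by at most $\Lambda^2/(D-\Lambda)$.

*Proof.* (i) By (5), every $f_u$ satisfies $f_u\ge A^0-\Lambda\ge Tf(s)-3\Lambda\ge c$. So only $b^1$ can change, and only if $b^1<c$. In that case $b^1\le\min_uf_u$ both before and after the replacement. Hence $p=0$ is optimal in (3), and the value is $g(s)+A^0$ both times.

(ii), (iii) Put $\Gamma=A^1-c$. By (5), $\Gamma\ge D-\Lambda\ge2\Lambda$. Neither replacement changes $A^1$, since a replaced entry contributes at most $c<A^1$.

Suppose first that $b^0\le c$, so that $b^0$ becomes $c$. Since $n\ge0$, the inner maximum in (4) is then at most $(1-p)A^1+pc=A^1-p\Gamma$. Choosing $p=a/\Gamma$ bounds the new value by $g(s)+A^1-a+ad/\Gamma$. The old value is at least $g(s)+A^1-a$, so both claims hold.

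Suppose next that $b^0>c$. In (ii), nothing changes. For (iii), let $w^*$ attain $A^1$ and put $\bar p=\Gamma/(\Gamma+\Lambda)$. For $p\le\bar p$ and any $w$,

$$(1-p)c-n(w)\le(1-p)A^1-p\Lambda\le(1-p)f_{w^*}-n(w^*).$$

The replacement therefore leaves the bracket $\Phi(p)$ of (4) unchanged on $[0,\bar p]$. The original $\Phi$ is convex. If $p^*$ minimizes it, then $\Phi(0)=A^1\le\Phi(p^*)+a$. Hence

$$\Phi(\bar p\,p^*)\le\Phi(p^*)+(1-\bar p)a\le\Phi(p^*)+\Lambda^2/\Gamma.\qquad∎$$

The second lemma supplies the barrier. Write $y_+=\max\{y,0\}$.

**Lemma 2.** Let $Z_0,Z_1\subseteq\mathbb R$ be nonempty, and suppose one of them has at most $r$ elements. There are nondecreasing 1-Lipschitz functions $\chi_\theta:\mathbb R\to[0,t_r\theta]$, for $\theta\ge0$, that are nondecreasing in $\theta$ and have the following property. For every $z\in Z_1$ and $0\le\theta'\le\theta$, there is $t\in\{t_0,\dots,t_r\}$ such that

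$$\chi_{\theta'}(z')\le\chi_\theta(z)-t(\theta-\theta')+\max\{z'-z,\,-\theta'/t\}\quad\text{for all }z'\in Z_0\cup\{z\}.\tag{13}$$

Here $\theta'/t$ is read as $+\infty$ when $t=0$.

*Proof.* We may assume that the smaller set has exactly $r$ elements. In each case below, the range, monotonicity and Lipschitz properties are immediate from the definition. We use $t_l-t_{l-1}=1/t_l$.

*Case 1:* $Z_0=\{z_0<\dots<z_{r-1}\}$. Put $z_r=+\infty$ and

$$\chi_\theta(z)=\min_{0\le l\le r}\{t_l\theta+(z-z_l)_+\}.$$

Let $l$ attain the minimum at $(\theta,z)$, take $t=t_l$, and set

$$P:=\chi_\theta(z)-t(\theta-\theta')=t_l\theta'+(z-z_l)_+.$$

If $z'\ge z$ or $z_l\le z'<z$, then $\chi_{\theta'}(z')\le t_l\theta'+(z'-z_l)_+\le P+z'-z$. Otherwise $z'=z_j$ for some $j<l$, and $\chi_{\theta'}(z')\le t_{l-1}\theta'\le P-\theta'/t_l$.

*Case 2:* $Z_1=\{z_1<\dots<z_r\}$. Put $z_0=-\infty$ and

$$\chi_\theta(z)=\max_{0\le l\le r}\{t_l\theta-(z_l-z)_+\}.$$

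For $z=z_i$, take $t=t_i$. At this point the maximum may be restricted to $l\ge i$, so

$$P:=\chi_\theta(z)-t(\theta-\theta')\ge\chi_{\theta'}(z)\ge t_i\theta'.$$

Let $l$ attain the maximum at $(\theta',z')$. If $l<i$, then $\chi_{\theta'}(z')\le t_{i-1}\theta'\le P-\theta'/t_i$. If $l\ge i$, then

$$\chi_{\theta'}(z')\le t_l\theta'-(z_l-z')\le\chi_{\theta'}(z)+z'-z\le P+z'-z.\qquad∎$$

*Proof of Theorem 1.* Fix $L$ and $0<\lambda\le1/L$, and write $v=v_\lambda$. We shrink the large gaps in the range of $v$ and let them reopen at rate $\sqrt k$.

**Step 1: construction.** For each $j$ and each $j$-basin, take the smallest closed interval containing the values of $v(\cdot,j)$ on that basin, and extend it by $5\Lambda$ at both ends. Let $S$ be the union of these intervals. Its length satisfies $|S|\le C-\Lambda$. Define

$$\sigma(y)=|S\cap(-\infty,y]|,\qquad z(s)=v(s)-\sigma(v(s)).$$

The map $y\mapsto y-\sigma(y)$ is nondecreasing and is constant on each of the intervals. So $z(\cdot,j)$ is constant on $j$-basins, and its range $Z_j$ has at most $r_j$ elements.

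Take $\chi$ from Lemma 2. For $0\le k\le L$, put $\theta_k=\sqrt{2\kappa k}$ and

$$h_k(s)=\sigma(v(s))+\chi_{\theta_k}(z(s)),\qquad f_k=k\lambda v+(1-k\lambda)h_k.$$

Then $0\le h_k\le J$, where $J:=C-\Lambda+t_r\theta_L$.

**Step 2: comparison on successors.** Fix $k<L$ and $s=(x,\alpha)$, and write $y=v(s)$ and $z=z(s)$. If $\alpha=0$, put $e=\Gamma=0$. If $\alpha=1$, take $t$ from Lemma 2 with $(\theta',\theta)=(\theta_k,\theta_{k+1})$, and put

$$e=t(\theta_{k+1}-\theta_k),\qquad\Gamma=\theta_k/t.$$

For any successor $s'$ of $s$, write $y'=v(s')$ and $z'=z(s')$. Then

$$\chi_{\theta_k}(z')\le\chi_{\theta_{k+1}}(z)-e+\max\{z'-z,-\Gamma\}.\tag{14}$$

For $\alpha=0$, this follows from the monotonicity and Lipschitz properties. For $\alpha=1$, it is (13), because successors with FlipDyn state $1$ have $z'=z$ by Assumption 1.

Add $\sigma(y')$ to (14). If $z'\ge z$, we obtain $h_k(s')\le h_{k+1}(s)-e+y'-y$. If $z'<z$, then $y'<y-5\Lambda$, so $\sigma(y')-\sigma(y)\le-5\Lambda$. In that case

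$$h_k(s')\le h_{k+1}(s)-e+\max\{y'-y,\,-5\Lambda-\Gamma\}.$$

Put $c=y-5\Lambda-\Gamma$. Let $\tilde v\ge v$ be the replacement of $v$ described in Lemma 1(i) if $\alpha=0$, and in Lemma 1(ii) if $\alpha=1$. When $\Gamma=\infty$, let $\tilde v=v$. The two cases above give $h_k(s')\le\tilde v(s')+h_{k+1}(s)-e-y$. Hence, on every successor,

$$f_k(s')\le\tilde v(s')+(1-k\lambda)\big(h_{k+1}(s)-e-y\big).\tag{15}$$

**Step 3: one step of the recursion.** We claim that

$$T\tilde v(s)\le(1+\lambda)y+e.\tag{16}$$

We have $Tv(s)-c=\lambda y+5\Lambda+\Gamma\ge3\Lambda+\Gamma$. Thus (16) holds for $\alpha=0$ by Lemma 1(i), and it is trivial when $\Gamma=\infty$. In the remaining case $t\ge1$. Since $\theta_{k+1}\le\theta_k+2\Lambda$,

$$\kappa=\tfrac12(\theta_{k+1}-\theta_k)(\theta_{k+1}+\theta_k)\le(\theta_{k+1}-\theta_k)(\theta_k+\Lambda)\le e(\Gamma+2\Lambda).$$

Lemma 1(ii) now gives (16). Combining (15) and (16), and using $e\le J$,

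$$Tf_k(s)\le(k+1)\lambda y+(1-k\lambda)h_{k+1}(s)+k\lambda e\le f_{k+1}(s)+L\lambda J.$$

**Step 4: conclusion.** Since $V_0\le f_0+\Lambda$, induction gives

$$V_L\le L\lambda v_\lambda+J+\Lambda+L^2\lambda J.$$

Now interchange the players. That is, replace $f(x,j)$ by $-f(x,1-j)$ for every value function and for $g$ and $g_{\rm T}$, and swap $(F^0,d,m)$ with $(F^1,a,n)$. This exchanges (3) with (4) and preserves $r$, $\kappa$ and $C$. It yields the matching lower bound, so

$$|V_L(s)-L\lambda v_\lambda(s)|\le J+\Lambda+L^2\lambda J.$$

Let $\rho(s)$ be any limit point of $\lambda v_\lambda(s)$ as $\lambda\to0$. Passing to the limit proves (9) for every $L$, and hence $V_L(s)/L\to\rho(s)$. In the case of Proposition 1(a), $C=8\Lambda|X|+6\Lambda(r_0+r_1)+\Lambda\le21\Lambda|X|$. ∎

## Appendix C: Proof of Theorem 2

We repeat the proof of Theorem 1 with three changes.

1. Let $S$ be the union of the $2|X|$ intervals $[v(s)-5\Lambda,v(s)+5\Lambda]$, so that $|S|\le20\Lambda|X|$.
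2. Apply Lemma 2 with $Z_0=\mathbb R$, $Z_1=\{z(x,1):x\in X\}$ and $r=|X|$. Then (14) holds for every successor, without any invariance assumption.
3. Replace $\kappa$ by $\Lambda^2$, and use Lemma 1(iii) in place of Lemma 1(ii).

The resulting bound is $t_{|X|}\Lambda\sqrt{2L}+20\Lambda|X|+\Lambda$. Since $t_{|X|}^2\le2|X|$, this implies (10). ∎

## Appendix D: Proof of Theorem 3

Let $s^+$ and $s^\times$ be the successors of $s$ without and with a flip, and write $\delta f=f(s^\times)-f(s^+)$. By (6),

$$Tf(s)=g(s)+f(s^+)+\omega_s(\delta f),$$

where $\omega_s(y)=\varphi(y)$ if $\alpha=0$ and $\omega_s(y)=-\psi(-y)$ if $\alpha=1$. The function $\omega_s$ is continuous and bounded, and it has finitely many pieces. Each piece is constant, or has slope one on a bounded interval, or equals a constant minus $ad/y$ with $ad>0$ and $|y|\ge\max\{a,d\}$. On the last kind of piece the slope $ad/y^2$ is less than one, because $a\ne d$.

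We use the following theorem of Bewley and Kohlberg [7]. In a stochastic game with finitely many states and actions, $v_\lambda$ is, for small $\lambda>0$, a convergent Laurent series in a fractional power of $\lambda$. By Appendix B, $\lambda v_\lambda\to\rho$, so we may write

$$v_\lambda=\rho/\lambda+v_-+v_0+v_+.$$

Here $v_-$ has exponents in $(-1,0)$, $v_0$ is independent of $\lambda$, and $v_+$ has positive exponents.

**Step 1: $v_-$ is a multiple of $\lambda^{-1/2}$.** Since $v_\lambda(s)-v_\lambda(s^+)$ is bounded, $\rho$ and $v_-$ agree at $s$ and $s^+$. For small $\lambda$, the series $\delta v_\lambda$ stays in one piece of $\omega_s$. Let $R$ be $\omega_s(\delta v_\lambda)$ minus its limit as $\lambda\to0$. Subtracting from $(1+\lambda)v_\lambda=Tv_\lambda$ its constant terms gives

$$\lambda v_-(s)+v_+(s)-v_+(s^+)=R+O(\lambda).$$

Apply $\mathcal D=1-2\lambda\,\frac{d}{d\lambda}$, which multiplies $\lambda^\nu$ by $1-2\nu$. With

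$$Y:=\lambda^{-1}\mathcal D(\lambda v_-)+\mathcal Dv_+=-(v_-+2\lambda v_-')+\mathcal Dv_+,$$

we obtain

$$(1+\lambda)Y(s)-Y(s^+)=\mathcal DR+O(\lambda).\tag{17}$$

We claim that $\mathcal DR=p\,\delta Y+O(\lambda)$ for some $p=p(s,\lambda)\in[0,1]$. There are four cases.

- *Constant piece.* Here $R=0$. Take $p=0$.
- *Slope-one piece.* Here $\delta\rho=\delta v_-=0$ and $R=\delta v_+$. Take $p=1$.
- *Hyperbolic piece, $\delta v_\lambda$ bounded.* Here $\delta Y=\mathcal D\delta v_+$, and $R=p_0\,\delta v_++O((\delta v_+)^2)$ with $0<p_0<1$. If $\delta v_+=O(\lambda^{1/2})$, take $p=p_0$. Otherwise $\mathcal D$ does not annihilate the leading term of $\delta v_+$, so $\mathcal DR/\delta Y\to p_0$. Take $p$ to be this ratio.
- *Hyperbolic piece, $\delta v_\lambda$ of exact order $\lambda^{-\nu}$ with $0<\nu\le1$.* Here $R=-ad/\delta v_\lambda$. If $\nu=1$, take $p=0$. If $\nu<1$, then $\delta\rho=0$ and
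$$\mathcal DR=-\frac{ad}{(\delta v_\lambda)^2}\big(\delta v_\lambda+2\lambda\,\delta v_\lambda'\big)=\frac{ad}{(\delta v_\lambda)^2}\big(\delta Y+O(1)\big).$$
For $\nu\ge1/2$, take $p=ad/(\delta v_\lambda)^2$, which is $O(\lambda)$. For $\nu<1/2$, we have $|\delta Y|\to\infty$, so $\mathcal DR/\delta Y$ is positive and tends to zero. Take $p$ to be this ratio.

Thus (17) becomes

$$(1+\lambda)Y(s)=(1-p)Y(s^+)+pY(s^\times)+O(\lambda).$$

At a state maximizing $|Y|$, this gives $\lambda\|Y\|=O(\lambda)$, so $Y$ is bounded. The series $v_-+2\lambda v_-'$ has only negative exponents and must therefore vanish. Hence $v_-=b\lambda^{-1/2}$ for some vector $b$.

**Step 2: passage to finite horizons.** For large $k$, put $\lambda=1/(2k)$ and

$$U_k:=v_\lambda-k\rho=k\rho+b\sqrt{2k}+v_0+v_+.$$

Since $\rho(s^+)=\rho(s)$,

$$TU_k(s)=U_k(s)+\lambda v_\lambda(s)+\omega_s(\delta v_\lambda-k\,\delta\rho)-\omega_s(\delta v_\lambda).$$

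The last difference is zero if $\delta\rho=0$. Otherwise its two arguments have the same sign and are of order $k$, so it is $O(1/k)$ by (7). Therefore

$$TU_k=U_k+\rho+b/\sqrt{2k}+O(1/k)=U_{k+1}+O(1/k).$$

Nonexpansiveness gives $\|V_L-U_L\|=O(\log L)$. This is (11) with $\beta=\sqrt2\,b$. ∎

## Appendix E: Proof of Theorem 4

The following lemma is also used in Appendix F. In it, $a,d>0$ are constants.

**Lemma 3.** Let $r\ge1$, $0<\eta\le1$ and $\mu=\max\{2a/\eta,d\}$. Suppose the sequences $Q_k^i$ and $P_k^i$ are nonnegative at $k=0$, that $Q_k^0\ge0$ for all $k$, and that

$$Q_{k+1}^i\ge Q_k^i+a-\psi(Q_k^i-P_k^{i-1}),\qquad1\le i\le r,\tag{18}$$

$$P_{k+1}^i\ge P_k^i-(1-\eta)d+\varphi(Q_k^i-P_k^i),\qquad0\le i<r.\tag{19}$$

Then $Q_L^r\ge t_r\sqrt{2adL}-3r\mu$ for all $L$.

*Proof.* The right-hand sides of (18) and (19) are nondecreasing in both variables. Define

$$\vartheta_k=\sqrt{2adk+t_r^2\mu^2},\qquad q_k^i=t_i\vartheta_k-(t_r^2+i)\mu,\qquad p_k^i=q_k^i-\mu.$$

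These are nonpositive at $k=0$, and $q_k^0\le0$ for all $k$. The increments of $q^i$ and $p^i$ both equal

$$t_i(\vartheta_{k+1}-\vartheta_k)\le t_i\,ad/\vartheta_k\le ad/\mu.$$

By (8), $q_k^i-p_k^{i-1}=\vartheta_k/t_i\ge\mu$. Hence $a-\psi(q_k^i-p_k^{i-1})=t_i\,ad/\vartheta_k$. Also,

$$\varphi(\mu)-(1-\eta)d=\eta d-ad/\mu\ge ad/\mu.$$

So $q$ and $p$ satisfy (18) and (19) with the inequalities reversed. Induction gives $Q_k^i\ge q_k^i$ and $P_k^i\ge p_k^i$. The claim follows from $t_r^2\le2r$. ∎

*Proof of Theorem 4.* Put $c=G^1-a$ and $\omega=Hw/(1-E)\in[-1,1]$. The adversary's dynamics become $Ex+(1-E)\omega$, and its control cost becomes $c\omega^2$. By (5) and induction, using $u=0$ for the upper bound,

$$0\le V_k(x,0)\le\bar b\,x^2,\qquad\bar b:=(G^0+d)/(1-E^2).$$

Thus $0\le b^0\le\bar b$ at every step.

Let $Q_k=V_k(1,1)$. Restricting (4) to $\omega=1$ and using $b^0\ge0$ gives $Q_{k+1}\ge Q_k+a-\psi(Q_k)$. Lemma 3, with $r=\eta=1$ and $P^0=Q^0=0$, proves the lower bound.

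Next fix $\Gamma\ge G^1$ and put $c'=c/(1-E)$. We claim that

$$V_k(x,1)\le c'x^2+C_k,\qquad C_k:=\bar b+\Gamma+k\,ad/\Gamma.$$

This holds at $k=0$. Assume it at $k$. By convexity,

$$c'(Ex+(1-E)\omega)^2-c\omega^2\le c'Ex^2,$$

so $A^1\le\bar A:=c'Ex^2+C_k$. Since $\bar A-b^0\ge\Gamma$, the inner maximum in (4) is at most $\bar A-p\Gamma$. Taking $p=ax^2/\Gamma$ gives

$$V_{k+1}(x,1)\le G^1x^2+\bar A-ax^2+ad/\Gamma=c'x^2+C_{k+1}.$$

As $\Gamma$ is arbitrarily large, $\rho(1,1)=0$. The upper bound now follows from Theorem 1 and Proposition 1(b), with $\kappa=ad$. ∎

## Appendix F: Proof of Theorem 5

In both parts we specify the closed loops $F^0$ and $F^1$, and use the gains $K=F^0-I$ and $W=F^1-I$. The terminal cost is $x^{\mathsf T}x$. At every hybrid state used below, the incumbent's closed loop fixes $x$, so no control cost is paid.

(a) Let $X=\{\xi_1,\dots,\xi_r,\zeta_0,\dots,\zeta_{r-1}\}$ be the standard basis of $\mathbb R^{2r}$. Define

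$$F^0\xi_i=\zeta_{i-1},\qquad F^0\zeta_i=\zeta_i,\qquad F^1\xi_i=\xi_i,\qquad F^1\zeta_i=\xi_i\ \ (i\ge1),\qquad F^1\zeta_0=\zeta_0.$$

Both maps are idempotent, with $r_0=r$ and $r_1=r+1$. Let $G^0=I$ and $G^1=I+a\sum_i\xi_i\xi_i^{\mathsf T}$.

By (6), $V_k(\zeta_0,0)=V_k(\zeta_0,1)=k+1$. Put $Q_k^0=0$ and

$$Q_k^i=V_k(\xi_i,1)-(k+1),\qquad P_k^i=V_k(\zeta_i,0)-(k+1).$$

These sequences start at zero, $P^0$ is identically zero, and (18) and (19) hold with equality for $\eta=1$. Lemma 3 gives

$$Q_L^r\ge t_r\sqrt{2adL}-3r\max\{2a,d\}.$$

For any $\Gamma\ge\max\{a,d\}$, we have $a-\psi(\Gamma)=ad/\Gamma$ and $\varphi(0)=0$. Monotonicity and induction therefore give

$$Q_k^i,\ P_k^i\le(i+1)\Gamma+k\,ad/\Gamma.\tag{20}$$

So $Q_L^r=o(L)$ and $\rho(\xi_r,1)=1$, which proves the lower bound at $s=(\xi_r,1)$. The upper bound is Theorem 1 with $|X|=2r$ and $\Lambda=3+\max\{a,d\}$.

(b) Identify $\mathbb R^4$ with $\mathbb C^2$, and let $\omega=\exp\big(\pi\sqrt{-1}/(r+1)\big)$. Define the idempotent maps

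$$F^1(x',x'')=(x'+x'',0),\qquad F^0(x',x'')=(0,x''+\omega^{-1}x').$$

For $i\in\mathbb Z$, put $\xi_i=(\omega^{i+1},0)$ and $\zeta_i=(0,\omega^{i+1})$. These vectors form a finite invariant set $X$, with

$$F^0\xi_i=\zeta_{i-1},\qquad F^0\zeta_i=\zeta_i,\qquad F^1\xi_i=F^1\zeta_i=\xi_i.$$

Take $g(x,1)=(1+d+a)|x|^2$ and $g(x,0)=|x|^2+d(\operatorname{Im}x'')^2$. Put

$$Q_k^i=V_k(\xi_i,1)-1-(1+d)k,\qquad P_k^i=V_k(\zeta_i,0)-1-(1+d)k.$$

Then (18) holds with equality for every $i$, and

$$P_{k+1}^i=P_k^i-d\cos^2\!\Big(\frac{(i+1)\pi}{r+1}\Big)+\varphi(Q_k^i-P_k^i).$$

Thus (19) holds for $0\le i<r$ with $\eta=\sin^2(\pi/(r+1))$. Since $\psi\le a$, we have $Q_k^0\ge0$. Lemma 3 gives $Q_L^r\ge t_r\sqrt{2adL}-3r\mu$.

Since $\varphi\le d$, we also have $P_k^{-1}\le0$ for all $k$. The induction for (20) then applies to $0\le i\le r$. Hence $\rho(\xi_r,1)=1+d$, and the claim holds at $s=(\xi_r,1)$ with $C_r=3r\mu$. ∎
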